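# When is the maximal tolerance attained in multiobjective linear programming?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The supremal tolerance of an efficient solution to a multiobjective linear program need not be attained. Hladík and Sitarz asked for a characterization of the cases in which it is. We give one, and we prove that it cannot be made easy to check. At a vertex of a problem with $s$ objectives, attainment of a finite supremal tolerance is decided on the faces of the tangent cone of dimension at most $s-1$. For rational data, we determine exactly which intervals of admissible tolerances occur. Our main result is that deciding attainment is $\Delta_2^p$-complete. This holds even if all objective coefficients are $\pm1$, all constraint coefficients are $0$ or $\pm1$, and either $s=2$ or the solution is a non-degenerate vertex. Hence neither attainment nor its failure has polynomially checkable certificates unless NP = co-NP.

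**Keywords:** *Multiobjective linear programming, efficient solution, tolerance analysis, attainment, computational complexity.*

## 1 Introduction

Tolerance analysis asks how far many coefficients may move, all at once and independently, before a solution loses its optimality. It goes back to Wendell [15]. For the objective coefficients of multiobjective linear programs, Hladík [4] computed admissible tolerances and Sitarz [13] gave an upper bound. Hladík [5] proved that testing efficiency for all objective matrices in a given interval is co-NP-complete.

Hladík and Sitarz [6] computed the supremal tolerance exactly, and bounded it from above using the edges at the given solution. They proved NP-hardness of the combined task of computing it and testing whether it is attained. That reduction does not show that attainment by itself is hard. They closed with the open problem of characterizing attainment. (We refer throughout to the report version of [6].)

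We answer this problem by a geometric criterion and two lower bounds. The criterion links it to the edge bound. Take a vertex, two objectives and fixed perturbation scales. Then, for almost every objective matrix, a finite supremal tolerance is attained precisely when the edge bound is *not* exact.

The first lower bound says that attainment is hard for $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$, for additive as well as relative tolerances. We match it by an upper bound, although the supremal tolerance may be irrational. The second lower bound needs no complexity assumption: with $n$ variables, attainment may switch $2^{n-2}$ times as one objective coefficient moves.

The complexity of attainment has been studied in other models, by Ahmadi and Zhang [1] for polynomial optimization and by Sugishita and Carvalho [14] for multilevel linear programs. Completeness for $\Delta_2^p$ of questions about optimal solutions originates with Papadimitriou [11] and Krentel [8], and our reduction starts from Krentel's problem. We know of no earlier classification of attainment for tolerances.

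Section 2 fixes the notation. Section 3 opens with the criterion. It continues with the possible intervals (Section 3.1), the hardness result (Section 3.2), the matching upper bound (Section 3.3) and the unconditional lower bound (Section 3.4). The examples in Section 4 show that the criterion is sharp, correct a statement of [6], and give the probability of attainment in a random model.

## 2 Preliminaries and problem statement

We write $e$ for a vector of ones, $D_z$ for the diagonal matrix with diagonal $z$, and $x\gneqq y$ when $x\ge y$ and $x\ne y$. Let $x^*$ be a feasible solution to
$$\max\ Cx\ \text{ subject to }\ Ax\le b, \tag{1}$$
where $C\in\mathbb R^{s\times n}$. It is *efficient* if no feasible $x$ has $Cx\gneqq Cx^*$. Let $A^1$ consist of the rows of $A$ active at $x^*$. We denote the tangent cone by $K=\{h;\ A^1h\le0\}$ and its lineality space by $L$, and we put $\ell=\dim L$. Thus $\ell=0$ exactly when $x^*$ is a vertex.

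Let $x^*$ be efficient and let $G\ge0$ be an $s\times n$ matrix of scales. A number $\delta\ge0$ is *admissible* if $x^*$ is efficient for every $C'$ with $|C'-C|\le\delta G$. The choices $G=ee^T$ and $G=|C|$ give *additive* and *relative* tolerances. The supremum of the admissible numbers is $\delta^{\sup}$. We say that the maximal tolerance is *attained* if $\delta^{\sup}$ is finite and admissible.

Call $h$ a *$\delta$-witness* if
$$h\in K,\qquad Ch+\delta G|h|\gneqq0. \tag{2}$$

**Lemma 1** ([6, formula (2) and Lemma 1]). *The point $x^*$ is efficient iff there is no $0$-witness. In that case, $\delta\ge0$ is admissible iff there is no $\delta$-witness.*

For $z\in\{\pm1\}^n$ put $M_z(\delta)=C+\delta GD_z$. For $\delta\ge0$ we have
$$M_z(\delta)h\le Ch+\delta G|h|,\quad\text{with equality if }D_zh\ge0. \tag{3}$$

Let $\delta^{(k)}$ be the infimum of those $\delta\ge0$ for which some face of $K$ of dimension at most $k$ contains a $\delta$-witness, with $\inf\emptyset=\infty$. Then $\delta^{(k)}\ge\delta^{\sup}$. At a vertex, $\delta^{(1)}$ is the edge bound of [6, Theorem 3].

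The class $\Delta_2^p$ consists of the problems decidable in polynomial time with an NP oracle. In complexity statements the data are rational and the reductions are polynomial many-one reductions.

## 3 Main results

We need a standard fact of Carathéodory type.

**Lemma 2.** *Let $M\in\mathbb R^{s\times n}$ and $y\in MK$. There is a face $F$ of $K$ such that $y$ lies in the relative interior of $MF$ and*
$$\dim F=\dim MF+\dim(L\cap\ker M).$$

*Proof.* Take a minimal face $F$ containing some $h$ with $Mh=y$. Then $h$ is in the relative interior of $F$, so $y$ is in the relative interior of $MF$. Suppose that $g\in\operatorname{span}F\cap\ker M$ and $g\notin L$. The line $h+\mathbb Rg$ leaves $K$, so it meets a proper face of $F$. This contradicts minimality. Since $L\subseteq F$, the kernel of $M$ on $\operatorname{span}F$ equals $L\cap\ker M$. □

**Theorem 1.** *Let $x^*$ be efficient and $\delta^{\sup}<\infty$.*

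*(a) If a $\delta$-witness exists, then one lies in a face of dimension at most $s+\ell$. Hence $\delta^{\sup}=\delta^{(s+\ell)}$.*

*(b) The maximal tolerance is attained iff no face of dimension at most $s+\ell-1$ contains a $\delta^{\sup}$-witness. In particular, it is attained if $\delta^{(s+\ell-1)}>\delta^{\sup}$.*

*(c) For fixed $K$ and $G$, and for $C$ outside a set of measure zero, the maximal tolerance is attained iff $\delta^{(s-1)}>\delta^{\sup}$.*

*Proof.* (a) Let $h$ be a $\delta$-witness and choose $z$ with $D_zh\ge0$. Apply Lemma 2 to $M=M_z(\delta)$ and $y=Mh\gneqq0$. The resulting face $F$ has dimension at most $s+\ell$, and it contains a $\delta$-witness by (3).

(b) Suppose that a $\delta^{\sup}$-witness exists. Then $\delta^{\sup}>0$, as $x^*$ is efficient. Construct $M$, $y$ and $F$ as in (a). If $\dim MF=s$, then $y\ge0$ is an interior point of $MF$, so $Mh'>0$ for some $h'\in F$. By (3) and continuity, $h'$ is a $\delta$-witness for some $\delta<\delta^{\sup}$, which is impossible. Therefore
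$$\dim F\le s-1+\dim(L\cap\ker M)\le s+\ell-1. \tag{4}$$
The other implication follows from Lemma 1.

(c) If $\ell\ge s$, then $CL=\mathbb R^s$ for almost every $C$, so $x^*$ is efficient only for a null set of matrices. Assume that $\ell\le s-1$.

Let $F$ be a face of dimension $d$ with $1\le d\le s-1$. The matrices that are not injective on $\operatorname{span}F$ form an algebraic set $V_F$ of codimension $s-d+1\ge2$. Each set $V_F+\mathbb R\,GD_z$ is thus semialgebraic of codimension at least one. We exclude these finitely many null sets. For the remaining $C$, every $M_z(\delta)$ is injective on the span of every face of dimension at most $s-1$, including $L$.

If the maximal tolerance is not attained, (4) now gives $\dim F\le s-1$, so $\delta^{(s-1)}=\delta^{\sup}$.

Conversely, let $\delta^{(s-1)}=\delta^{\sup}$. Some face $F$ of dimension at most $s-1$ contains $\delta_i$-witnesses of unit length with $\delta_i\to\delta^{\sup}$. A limit point $h\in F$ satisfies $Ch+\delta^{\sup}G|h|\ge0$. This vector equals $M_z(\delta^{\sup})h$ for a suitable $z$, so it is non-zero by injectivity. Hence $h$ is a $\delta^{\sup}$-witness. □

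For two objectives and a vertex, attainment can therefore fail only on an edge, and the generic statement of the introduction is the case $s=2$ of (c).

### 3.1 Which intervals occur

Attainment also constrains the arithmetic of $\delta^{\sup}$.

**Lemma 3.** *Consider a system $B(\delta)\xi=r$, $\xi\ge0$, where $B(\delta)$ is affine in $\delta$. Suppose that its solvability is not constant in any neighbourhood of $\alpha$. Then $\alpha$ is a root of a minor of $(B(\delta)\mid r)$ that is not identically zero.*

*Proof.* The system is solvable iff $r$ is a non-negative combination of linearly independent columns. By Cramer's rule, this depends only on the signs of the minors. Away from their roots, these signs are locally constant. □

By (3), a $\delta$-witness exists iff for some $z\in\{\pm1\}^n$ the system
$$A^1D_zy+p=0,\quad (CD_z+\delta G)y-q=0,\quad e^Tq=1,\quad y,p,q\ge0 \tag{5}$$
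is solvable. Only $s$ of its rows depend on $\delta$, so its minors have degree at most $s$.

**Theorem 2.** *For rational data with $s$ objectives, the possible sets of admissible tolerances are exactly the following:*

- *$[0,\infty)$;*
- *$[0,\alpha]$, where $\alpha\ge0$ is algebraic of degree at most $s$;*
- *$[0,\alpha)$, where $\alpha>0$ is algebraic of degree at most $s-1$.*

*Each of them occurs at a non-degenerate vertex for a suitable $G$.*

*Proof.* Necessity. Let $\alpha=\delta^{\sup}$. The cases $\alpha=0$ and $\alpha=\infty$ are clear. Otherwise, Lemma 3 applies to one of the systems (5), so $\alpha$ has degree at most $s$.

Suppose that $h$ is an $\alpha$-witness, that $D_zh\ge0$, and that row $k$ of (2) is positive. Choose a rational $\delta_0\in[0,\alpha)$ at which this row is still positive. Consider
$$y\ge0,\quad A^1D_zy\le0,\quad (CD_z+\delta_0G)_{k\bullet}y=1,\quad (CD_z+\delta G)_{i\bullet}y\ge0\ \ (i\ne k).$$
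A multiple of $|h|$ solves this system for $\delta=\alpha$. It has no solution for $\delta\in[\delta_0,\alpha)$, since $D_zy$ would be a $\delta$-witness. Only $s-1$ rows depend on $\delta$. After adding slack variables, Lemma 3 shows that $\alpha$ has degree at most $s-1$.

Sufficiency. The choice $G=0$ gives $[0,\infty)$. Let $\alpha\ge0$ have degree $d$, and let $P$ be the companion matrix of its minimal polynomial. The eigenvalue $\alpha$ is simple, so it has real right and left eigenvectors $v,w$ with $w^Tv=d$.

Take a nonsingular $V$ that maps $e$ to $v$ and $e^\perp$ onto $w^\perp$. Then $V^{-1}v=V^Tw=e$. Perturb $V$ to a nonsingular rational matrix, keeping $u=V^{-1}v$ and $\lambda=V^Tw$ positive.

Take the feasible set $\mathbb R^d_+$, and put $x^*=0$, $C=-V^{-1}PV$ and $G=I$. Then
$$\lambda^T(Ch+\delta h)=(\delta-\alpha)\lambda^Th,\qquad Cu+\delta u=(\delta-\alpha)u.$$
There is no witness for $\delta\le\alpha$, and $u$ is one for $\delta>\alpha$. This realizes $[0,\alpha]$ with $d$ objectives.

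For $\alpha>0$, append the objective $e^Tx$ with a zero row of scales. If $\delta<\alpha$, the first $d$ rows of (2) force $h=0$. On the other hand, $u$ is now an $\alpha$-witness. This realizes $[0,\alpha)$ with $d+1$ objectives. In both cases we can repeat an objective, with its scales, until there are $s$ of them. □

For instance, with two objectives and rational data, an irrational supremal tolerance is always attained.

### 3.2 $\Delta_2^p$-hardness

**Theorem 3.** *Consider instances in which $x^*=0$ is an efficient vertex, $b=0$, the entries of $A$ lie in $\{0,\pm1\}$, the entries of $C$ lie in $\{\pm1\}$, and $G=|C|=ee^T$. Deciding attainment is $\Delta_2^p$-hard under either of the following further restrictions:*

*(i) $x^*$ is non-degenerate;*

*(ii) $s=2$.*

*In both cases the problem remains co-NP-hard if the correct value of $\delta^{\sup}$ is supplied with the input.*

We first express attainment through the maximizers of the $1$-norm on a polytope. Maximizing this norm is a classical NP-hard problem [9]. Here we must also control which constraints are tight at every maximizer, and we must do so with small coefficients.

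**Lemma 4.** *Let $G=ee^T$. Suppose that $Q=\{h\in K;\ -Ch\le e\}$ is bounded and that $\mu=\max_{h\in Q}\|h\|_1>0$. Then $x^*$ is efficient and $\delta^{\sup}=1/\mu$. The maximal tolerance is attained iff $-Ch=e$ for every maximizer $h$.*

*Proof.* A $0$-witness would generate a ray in $Q$, so $x^*$ is efficient. For $\delta>0$, every witness can be scaled to have $\|h\|_1=1/\delta$. A vector of this norm is a $\delta$-witness iff $h\in Q$ and $-Ch\ne e$. No such vector exists if $1/\delta>\mu$. If $1/\delta<\mu$, we obtain one by scaling down a maximizer. The case $1/\delta=\mu$ gives the last assertion. □

**Lemma 5.** *Let a graph on $\{1,\dots,N\}$ without isolated vertices be given, with positive integer weights $w_i$ in binary. It is $\Delta_2^p$-hard to decide whether every stable set of maximum weight contains vertex $1$. The problem is co-NP-hard even if the maximum weight is supplied.*

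*Proof.* Krentel [8] proved the following problem $\Delta_2^p$-complete: given a Boolean formula in $X_1,\dots,X_r$, decide whether its lexicographically largest satisfying assignment has $X_r=1$. We may assume that the formula is satisfiable, by also accepting the all-zero assignment. Convert it to conjunctive normal form using auxiliary variables.

We use the usual graph of a formula. Each variable gives two adjacent vertices, one for each of its literals. Each clause gives a clique with one vertex per literal in it, and that vertex is joined to the variable vertex of the opposite literal. The vertices are thus partitioned into $\kappa$ cliques, where $\kappa$ counts variables and clauses. The stable sets of size $\kappa$ encode exactly the satisfying assignments.

Give every vertex weight $2^r$, and add $2^{r-i}$ to the variable vertex $X_i$ for $i\le r$. The additions sum to less than $2^r$. Hence every stable set of maximum weight has size $\kappa$ and encodes the largest satisfying assignment of $X_1,\dots,X_r$. Let vertex $1$ be $X_r$.

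For the second claim, take the graph of an arbitrary formula in conjunctive normal form, with unit weights. Add a new vertex $1$ of weight $\kappa$, adjacent to all the others. The maximum weight is $\kappa$, and every optimal set contains vertex $1$ iff the formula is unsatisfiable. □

Fix such a weighted graph, with edge set $E$ and maximum stable set weight $\omega$. Let $d$ be the least positive integer for which $\Lambda=2^d-1$ satisfies
$$\Lambda-d>(d+1)\max_iw_i+N. \tag{6}$$
The integers $\pi_i=(d+1)(w_i-1)+\deg(i)$ lie in $[0,2^d)$. Write
$$\pi_i=\sum_{k=1}^d2^{d-k}\beta_{ik},\qquad \beta_{ik}\in\{0,1\}.$$

The vector $h$ has coordinates $y_i$, $v_{ik}$, $\tau_{ik}$, $u_k$ and $\sigma_{ij}$, where $1\le i\le N$, $1\le k\le d$ and $ij\in E$. We abbreviate
$$\xi_{ik}=v_{ik}-\sum_{j<k}v_{ij}+y_i.$$
Let $K_0$ be the cone given by $y,\xi,\tau,u,\sigma\ge0$. Its constraint matrix is square, triangular and nonsingular. Let $Rh\le e$ denote the system
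$$\begin{aligned}
y_i+y_j+\sigma_{ij}&\le1 &&(ij\in E), &&\text{(7a)}\\
\xi_{ik}+\tau_{ik}&\le1 &&(i\le N,\ k\le d), &&\text{(7b)}\\
u_k-\sum_{j<k}u_j-\sum_i\beta_{ik}y_i&\le1 &&(k\le d), &&\text{(7c)}\\
y_1&\le1. && &&\text{(7d)}
\end{aligned}$$
The construction has polynomial size, and all its coefficients lie in $\{0,\pm1\}$. The variables $u$ will reproduce the weights, and the variables $v$ will force $y$ to be integral.

**Lemma 6.** *The maximum of $\|h\|_1$ on $Q_0=\{h\in K_0;\ Rh\le e\}$ is*
$$\mu=|E|+(N+1)\Lambda+(d+1)\omega.$$
*The $y$-parts of the maximizers are exactly the incidence vectors of the stable sets of maximum weight. Every maximizer satisfies (7a)–(7c) with equality.*

*Proof.* We use the following fact twice. If $a_k\le\sum_{j<k}a_j+c_k$ for $k=1,\dots,d$, then
$$\sum_ka_k\le\sum_k2^{d-k}c_k, \tag{8}$$
with equality iff all $d$ assumptions are equalities. Indeed, the partial sums satisfy $S_k\le2S_{k-1}+c_k$.

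Let $h\in Q_0$. There are no isolated vertices, so $0\le y_i\le1$. Also $0\le\xi_{ik}\le1$. Put $\rho_i=\min(y_i,1-y_i)$. From (7a), (7c) and (8) we obtain
$$\sum_{ij\in E}\sigma_{ij}\le|E|-\sum_i\deg(i)y_i,\qquad \sum_ku_k\le\Lambda+\pi^Ty. \tag{9}$$
Next, $|v_{ik}|\le\sum_{j<k}|v_{ij}|+|\xi_{ik}-y_i|$. By (7b) and (8),
$$\sum_k\bigl(|v_{ik}|+\tau_{ik}\bigr)\le\sum_k\bigl(2^{d-k}|\xi_{ik}-y_i|+1-\xi_{ik}\bigr). \tag{10}$$
The $k$th term on the right is convex in $\xi_{ik}\in[0,1]$. With $c=2^{d-k}$, its values at the endpoints are
$$cy_i+1=c+y_i-(c-1)(1-y_i),\qquad c(1-y_i)=c+y_i-(c+1)y_i.$$
Both are at most $c+y_i-(c-1)\rho_i$. Hence (10) is at most $\Lambda+dy_i-(\Lambda-d)\rho_i$.

Add these bounds, the bounds (9), and $\sum_iy_i$. Since $1-\deg(i)+\pi_i+d=(d+1)w_i$, we get
$$\|h\|_1\le|E|+(N+1)\Lambda+(d+1)w^Ty-(\Lambda-d)\sum_i\rho_i.$$
The set $S=\{i;\ y_i>1/2\}$ is stable by (7a), and
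$$w^Ty\le w(S)+\max_iw_i\cdot\sum_i\rho_i.$$
By (6), it follows that $\|h\|_1\le\mu$. Equality requires $\rho=0$ and $w(S)=\omega$. It also requires equality in (9) and (10), and therefore in (7a)–(7c).

Conversely, let $y$ be the incidence vector of a stable set of weight $\omega$. Put $v_{ik}=2^{k-1}(1-2y_i)$, so that $\xi_{ik}=1-y_i$. Define $\sigma,\tau,u$ by equality in (7a)–(7c). Then $h\in Q_0$, both bounds (9) are tight, and the left side of (10) is $\Lambda+dy_i$. Thus $\|h\|_1=\mu$. □

*Proof of Theorem 3.* We first allow zeros in $C$ and take $G=ee^T$.

For (i), take the feasible set $K_0$ and $C=-R$. By Lemmas 4 and 6, $\delta^{\sup}=1/\mu$. It is attained iff (7d) is tight at every maximizer, that is, iff every stable set of maximum weight contains vertex $1$.

For (ii), take the problem
$$\max\ (-t,\,-y_1)\ \text{ subject to }\ h\in K_0,\ Rh\le te.$$
Its feasible cone is pointed, as $t\ge y_1\ge0$. In the polytope of Lemma 4 we have $0\le t\le1$ and $h\in Q_0$. So the maximizers of the norm are the pairs $(1,h)$ with $h$ a maximizer on $Q_0$. Hence $\delta^{\sup}=1/(\mu+1)$, and the condition for attainment is the same as in (i). In both cases $\delta^{\sup}<1/3$.

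It remains to remove the zeros. Let $K$ and $C$ describe either instance, and let $g$ be its vector of variables. Write $2C=C'+C''$, where $C'$ and $C''$ have entries $\pm1$. The new instance has variables $\hat g=(g,g',p,q)$, with $p,q$ scalar, and constraints
$$g\in K,\quad g'\ge g,\quad p\ge e^T(g'-g),\quad q\ge e^T(g'-g).$$
Its objectives are $\hat C\hat g=C'g+C''g'-(p+q)e$. All entries of $\hat C$ are $\pm1$, and $s$ is unchanged. Each new variable comes with one constraint, in triangular order. So the origin remains a vertex, and non-degeneracy is preserved.

Put $\eta=(p+q)/2$, so that $\eta\ge\|g'-g\|_1$. Then $\hat C\hat g\le2Cg-\eta e$ and $\|\hat g\|_1\le2\|g\|_1+3\eta$. Hence
$$\hat C\hat g+\delta\|\hat g\|_1e\ \le\ 2\bigl(Cg+\delta\|g\|_1e\bigr)-(1-3\delta)\eta e.$$
For $\delta\le1/3$, a new witness $\hat g$ thus yields an old witness $g$. Conversely, an old witness $g$ yields the new witness $(g,g,0,0)$. Efficiency, the value $\delta^{\sup}$ and its attainment are therefore all preserved.

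Since $\delta^{\sup}$ is an explicit function of $\omega$, both claims follow from Lemma 5. □

**Corollary 1.** *In either class of Theorem 3, attainment is neither an NP property nor a co-NP property, unless NP = co-NP. It is not a fixed Boolean combination of NP properties, unless the polynomial hierarchy collapses.*

*Proof.* The class $\Delta_2^p$ contains NP and co-NP, which gives the first claim. A $\Delta_2^p$-hard problem in a fixed level of the Boolean hierarchy would collapse that hierarchy. By Kadin's theorem [7], the polynomial hierarchy would then collapse too. □

**Remark 1.** Unless P = NP, the two restrictions cannot be combined. If $s=2$ and $x^*$ is a non-degenerate vertex, Theorem 1(a) leaves $O(n^2)$ faces of dimension at most two. The coordinate hyperplanes cut each into $O(n)$ sectors on which $|h|$ is linear. On each sector, (2) is a system of constant size in three real unknowns, so the inadmissible values of $\delta$ can be found in polynomial time. Nor can $s=2$ be lowered, because a finite $\delta^{\sup}$ is always attained when $s=1$ (condition (2) is then open in $\delta$).

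### 3.3 A matching upper bound

By Theorem 2, the number to be tested may be irrational. We isolate it by bisection and root separation, an approach used for fractional programs by Chandrasekaran and Tamir [3].

We need two standard facts on univariate integer polynomials [2, Chapter 10]. First, the absolute values of the roots and the reciprocals of the distances between distinct roots are at most $2^T$, where $T$ is polynomial in the degree and the coefficient length. Second, one can decide in polynomial time whether a list of sign conditions on such polynomials has a real solution.

**Theorem 4.** *For arbitrary rational data, deciding attainment belongs to $\Delta_2^p$. Hence it is $\Delta_2^p$-complete, in general and in both classes of Theorem 3.*

*Proof.* Efficiency is checked by linear programming. Scale the rows of $A^1$ and of $(C\mid G)$ to be integral. Let $\mathcal P$ be the set of minors, not identically zero, of the augmented matrices of all systems (5). Let $Z$ consist of $0$ and their real roots. By Lemma 3, $\delta^{\sup}\in Z\cup\{\infty\}$.

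The members of $\mathcal P$ have degree at most $s$ and coefficients of polynomial length. Apply the first fact to the products $\delta f(\delta)f'(\delta)$ of $\delta$ and two members $f,f'$ of $\mathcal P$. We obtain a polynomially bounded integer $T$, computable from the input size, such that $Z\subset(-2^T,2^T)$ and distinct elements of $Z$ differ by more than $2^{-T}$.

Inadmissibility of a rational $\delta$ is an NP question: guess $z$ and solve (5). If $2^T$ is admissible, then $\delta^{\sup}=\infty$ and we stop. Otherwise, $2T$ bisection queries give a closed rational interval $J$ of length $2^{-T}$ containing $\delta^{\sup}$. Then $J\cap Z=\{\delta^{\sup}\}$.

The last query asks for a polynomial $f\in\mathcal P$, a sign vector $z$, and a square submatrix $B'(\delta)$ of the matrix of (5), such that some $\theta\in J$ satisfies the following:

- $f(\theta)=0$ and $\det B'(\theta)\ne0$;
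- the solution of the square subsystem with matrix $B'(\theta)$, extended by zeros, solves (5) at $\delta=\theta$.

The objects $f$, $z$ and $B'$ are specified by sign vectors and index sets. Given them, Cramer's rule turns both requirements into sign conditions on polynomials in $\theta$, and these polynomials can be computed in polynomial time. By the second fact, the query is in NP.

A positive answer forces $\theta=\delta^{\sup}$, so $\delta^{\sup}$ is inadmissible. Conversely, an inadmissible $\delta^{\sup}$ is positive, hence a root of some $f\in\mathcal P$, and some system (5) has a basic feasible solution there. Thus the maximal tolerance is attained iff the answer is negative. □

### 3.4 An unconditional lower bound

One might hope to describe attainment by a few polynomial inequalities in the data. The next construction rules this out. It uses a deformed cube, in the spirit of Murty's parametric linear programs [10], and the tent-map expansion of the square function used by Yarotsky [16].

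**Theorem 5.** *For every $n\ge3$ there is a problem with two objectives, $n$ variables, $2n-3$ constraints and fixed $G$, in which one entry of $C$ depends affinely on $\tau\in[0,1]$, with the following properties. The point $x^*$ is efficient and $\delta^{\sup}$ is finite for all $\tau$. For $\tau=k/2^{n-2}$ with $k$ an integer, the maximal tolerance is attained iff $k$ is odd.*

*Consequently, if a Boolean combination of polynomial sign conditions on $C$ describes attainment for these constraints and scales, then the degrees of its polynomials sum to at least $2^{n-3}$.*

*Proof.* Put $N=n-2$. Take the variables $t,y_0,\dots,y_N$, the point $x^*=0$, and the constraints
$$y_N\ge0,\qquad y_i\le2y_{i-1},\qquad y_i\le2(t-y_{i-1})\qquad(i=1,\dots,N).$$
They imply $0\le y_i\le t$ for all $i$, so we may normalize non-zero directions by $t=1$. The objectives are $-f_1$ and $-f_2$, where
$$f_1=2t+(1-2\tau)y_0-\sum_{i=1}^N4^{-i}y_i,\qquad f_2=3y_N.$$
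Let $G$ have ones in the column of $t$ and zeros elsewhere. A normalized $\delta$-witness is then a point at which $f_1\le\delta$ and $f_2\le\delta$, with at least one inequality strict.

The function $q(y)=y(1-y)$ is symmetric about $1/2$ and strictly increasing on $[0,1/2]$. Hence
$$q(y_{i-1})\ge q(y_i/2)=\tfrac14\bigl(y_i+q(y_i)\bigr),$$
with equality iff $y_i=2\min(y_{i-1},1-y_{i-1})$. Chaining these inequalities gives
$$f_1\ge2-\tau^2+(y_0-\tau)^2+4^{-N}q(y_N)\ge1. \tag{11}$$
So $x^*$ is efficient and $\delta^{\sup}=\min\max(f_1,f_2)\ge1$, the minimum being taken over the normalized directions.

Let $\tau=k/2^N$. Define the point $P$ by $y_0=\tau$ and $y_i=2\min(y_{i-1},1-y_{i-1})$. Each $2^{N-i}y_i$ is an integer of the same parity as $k$, so $y_N=k\bmod2$. By (11) and its equality conditions, $P$ is the unique minimizer of $f_1$, and $f_1(P)=2-\tau^2$.

If $k$ is even, then $f_2(P)=0$. So $\delta^{\sup}=f_1(P)$, and $P$ is a $\delta^{\sup}$-witness.

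Let $k$ be odd, and suppose that a $\delta^{\sup}$-witness exists. One of the two functions is below $\delta^{\sup}$ there. The other must then have a local minimum there with value $\delta^{\sup}$, and this minimum is global by linearity. That function cannot be $f_2$, whose minimum is $0$. It cannot be $f_1$ either, since $f_2(P)=3>f_1(P)$. Hence the maximal tolerance is attained.

Finally, restrict the polynomials of a description to the line parametrized by $\tau$, and discard those that vanish identically. Each of the $2^N$ closed intervals between consecutive points $k/2^N$ must contain a root. A root lies in at most two of these intervals, so there are at least $2^{N-1}$ roots. □

## 4 Examples

**Example 1.** Let $n=s\ge2$ and $\gamma>0$. Take the feasible set $\mathbb R^s_+$, the point $x^*=0$, additive tolerances, and
$$C=\gamma sI-(1+\gamma)ee^T.$$
The rows of (2) sum to $s(\delta-1)\|h\|_1$, and $h=e$ is a witness for every $\delta>1$. So $\delta^{\sup}=1$, and it is attained.

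If $h_k=0$, then row $k$ equals $(\delta-1-\gamma)\|h\|_1$. Each unit coordinate vector is a $(1+\gamma)$-witness. Therefore
$$\delta^{(1)}=\dots=\delta^{(s-1)}=1+\gamma,\qquad\delta^{(s)}=1.$$
The dimension in Theorem 1(a) is thus optimal, and lowering it by one can cost an arbitrarily large factor.

Now append the objective $e^Tx$. The supremal tolerance is still $1$, and $e$ becomes a $1$-witness, but no proper face contains one. There are now $s+1$ objectives, so the dimension in Theorem 1(b) is optimal too.

For $s=2$ and $\gamma=1$, the first problem reads
$$\max\ (-2x_2,\,-2x_1)\ \text{ subject to }\ x\ge0.$$
Here $\delta^{\sup}=1$, while both edges give $2$. So the assertion of [6, Theorem 3] that the edge bound is exact for $n=2$ does not hold in general. Dominating directions can first appear in the interior of the tangent cone. The upper bound in that theorem is unaffected.

**Example 2.** Let $n\ge s$. Take the feasible set $\mathbb R^n_+$, the point $x^*=0$, additive tolerances, and independent standard Cauchy entries of $C$. We claim that
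$$\Pr(\text{attained}\mid x^*\text{ is efficient})=\prod_{i=0}^{s-1}\frac{n-i}{n+i}. \tag{12}$$

Let $v=\min_h\max_k(-Ch)_k$, with $h$ ranging over the unit simplex. This is the value of the matrix game $-C$. Almost surely, $v\ne0$, and the optimal strategies are unique, strictly complementary and have supports of a common size $r$. Then $x^*$ is efficient iff $v>0$, in which case $\delta^{\sup}=v$. Attainment means that all rows are tight at the optimal $h$, that is, $r=s$.

The joint law of $r$ and $v$ is due to Roberts [12]; we include a short derivation. Let $\Phi$ be the Cauchy distribution function. Let $\nu_r$ be the law of $\Phi(v)$ for an $r\times r$ game, restricted to the event that the game is completely mixed. Convex combinations of independent standard Cauchy variables are standard Cauchy. Conditioning on the submatrix given by the supports therefore yields
$$\Pr(r,\ \Phi(v)\in du)=\binom sr\binom nr u^{s-r}(1-u)^{n-r}\,\nu_r(du).$$
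The total mass is $1$ for all $n\ge s$. By induction on $s$, these identities determine all moments of $\nu_s$, and hence $\nu_s$ itself. The measures $\nu_r(du)=ru^{r-1}(1-u)^{r-1}du$ satisfy them, because
$$\sum_rr\binom sr\binom nr=s\binom{n+s-1}{s}=\Bigl(\int_0^1u^{s-1}(1-u)^{n-1}du\Bigr)^{-1}.$$
Hence $r$ and $v$ are independent, and $\Pr(r=s)=\binom ns\big/\binom{n+s-1}s$. This proves (12).

For $s=2$, conditionally on efficiency, the maximal tolerance is attained with probability $(n-1)/(n+1)$. By Theorem 1(c), the edge bound is exact with probability only $2/(n+1)$.

## 5 Conclusion

At a vertex, attainment of a finite supremal tolerance is governed by the faces of dimension at most $s-1$. Deciding it is $\Delta_2^p$-complete, for additive and for relative tolerances, and explicit descriptions by polynomial inequalities may need exponential total degree. This answers the question of Hladík and Sitarz and limits how simple any answer can be.

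Our hard instances have small entries but exponentially large subdeterminants. We do not know the exact complexity of attainment when the constraint matrix is totally unimodular and the objective coefficients and scales are small integers.
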